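# Implicit multifunction theorems without the lower semicontinuous envelope

Claude

*Autonomous unpublished manuscript*

**Abstract**

The implicit multifunction theorem of Ngai, Tron and Théra assumes a lower bound on the strong slope of the lower semicontinuous envelope of $x\mapsto d(y,F(x))$. We ask whether the distance function itself can be used instead. It can, with the same constant, when the image space $Y$ is reflexive and has the Kadec–Klee property. It cannot in any nonreflexive Banach space, even for closed linear relations. A stronger failure occurs when $Y$ is separable and nonreflexive, and also after a suitable, arbitrarily small renorming of any infinite-dimensional reflexive space. In these cases there is a convex-valued multifunction on the real line, lower semicontinuous and with closed graph, which is not open although its distance functions have infinite slope everywhere off the graph.

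**Mathematics Subject Classification:** 49J52, 49J53, 46B10, 46B20.

**Key words:** Metric regularity, Implicit multifunction, Strong slope, Reflexivity, Kadec–Klee property.

## 1 Introduction

Let $X$ be a metric space and let $Y$ be a real normed space with closed unit ball $B_Y$. A multifunction $F:X\rightrightarrows Y$ is *closed* if its graph $\operatorname{gph}F$ is closed. It is *metrically regular* at $(\bar x,\bar y)\in\operatorname{gph}F$ with modulus $\kappa$ if
$$d(x,F^{-1}(y))\le \kappa\, d(y,F(x))\quad\text{for all }(x,y)\text{ near }(\bar x,\bar y),$$
where $d(y,\emptyset)=+\infty$. The infimum of these moduli is $\operatorname{reg}F(\bar x,\bar y)$. Metric regularity implies that $F$ is *open* at $(\bar x,\bar y)$, that is, $\bar y\in\operatorname{int}F(U)$ for every neighborhood $U$ of $\bar x$.

The *strong slope* of $h:X\to\mathbb R\cup\{+\infty\}$ is
$$|\nabla h|(x)=\limsup_{u\to x,\ u\ne x}\frac{[h(x)-h(u)]_+}{d(x,u)},$$
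with the value $+\infty$ if $h(x)=+\infty$, and otherwise $0$ if $x$ is isolated. We apply it to the distance function and to its lower semicontinuous envelope,
$$\psi(x,y)=d(y,F(x)),\qquad \varphi(x,y)=\sup_{\delta>0}\ \inf_{d(u,x)<\delta}\psi(u,y).$$
When $F$ depends on a parameter $p$, we write $F_p,\psi_p,\varphi_p$. Our starting point is the following result of Ngai, Tron and Théra.

**Theorem 1** ([16, Theorem 8]) *Let $X$ be a complete metric space, $Y$ a normed space, $P$ a topological space and $m>0$. Let $F:X\times P\rightrightarrows Y$ be such that $\bar y\in F(\bar x,\bar p)$, $F(\bar x,\cdot)$ is lower semicontinuous at $\bar p$, and $F_p$ is closed for $p$ near $\bar p$. Then*
$$m\,d(x,F_p^{-1}(y))\le d(y,F(x,p))\quad\text{for all }(x,p,y)\text{ near }(\bar x,\bar p,\bar y)\tag{1}$$
*if and only if, for some $\gamma>0$,*
$$|\nabla\varphi_p(\cdot,y)|(x)\ge m\quad\text{for all }(x,p,y)\text{ near }(\bar x,\bar p,\bar y)\text{ with }0<\varphi_p(x,y)<\gamma.\tag{2}$$

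In finite dimensions, $\psi$ is lower semicontinuous for closed $F$ and can be used directly, as in Ioffe & Outrata [9]. In infinite dimensions this semicontinuity may fail; see the discussion in Kruger [13]. The literature has two remedies. One is to take slopes on the graph, for a product metric with an auxiliary parameter ([1], [6], [8], [13]). The other is the envelope ([15], [16]).

Our objective is to decide whether a remedy is needed. We say that *the envelope is removable for $Y$* if Theorem 1 remains true, for all $X$, $P$ and $F$, with $\psi_p$ in place of $\varphi_p$.

Removing the envelope would improve the theorem. Where $\varphi(x,y)<\psi(x,y)$, the slope of $\psi(\cdot,y)$ is infinite. Where $\varphi(x,y)=\psi(x,y)$, the two slopes agree, since the two functions have the same continuous local minorants. So the condition on $\psi$ is just (2) tested at fewer points.

For a single right-hand side $y$, the envelope is needed even in $\ell_2$. Enumerate the rationals as $(q_n)$, put $F(q_n)=\{q_n^2(1+1/n)e_n\}$, and let $F$ be empty elsewhere. Then $\psi(\cdot,0)$ has infinite slope at every $x\ne0$ but has no error bound at $0$. Condition (2), however, involves all $y$ near $\bar y$, and the answer then depends on the geometry of $Y$. To our knowledge this question has not been treated before.

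The closest earlier results concern nearest points. By theorems of Lau [14] and Konyagin [12], a Banach space is reflexive and Kadec–Klee exactly when nearest points to every nonempty closed set exist densely; see [2], [3]. Here *Kadec–Klee* means that weak and norm convergence of sequences agree on the unit sphere. Konyagin's construction controls an open set of points $y$ away from the given set. A counterexample to removability must also control all $y$ arbitrarily close to the values of $F$, and this is the main difficulty.

The paper is arranged as follows. Section 2 shows that the envelope is removable for reflexive Kadec–Klee spaces. These are exactly the normed spaces in which the two slope conditions are equivalent on every open subset of $X\times Y$. Section 3 contains the main construction, a counterexample on the real line defined by one continuous inequality that is convex in $y$. Section 4 gives a linear counterexample in every nonreflexive Banach space. Consequently, for a Banach space $Y$, the envelope is removable for some equivalent norm if and only if $Y$ is reflexive, and for all equivalent norms if and only if $\dim Y<\infty$.

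## 2 Slope conditions in reflexive Kadec–Klee spaces

**Theorem 2** *For a normed space $Y$, the following statements are equivalent:*

*(i) $Y$ is a reflexive Banach space with the Kadec–Klee property.*

*(ii) Let $X$ be any complete metric space, $F:X\rightrightarrows Y$ closed, $\Omega\subseteq X\times Y$ open, $m>0$ and $\gamma\in(0,+\infty]$. If $|\nabla\psi(\cdot,y)|(x)\ge m$ on $\Omega\cap\{0<\psi<\gamma\}$, then $|\nabla\varphi(\cdot,y)|(x)\ge m$ on $\Omega\cap\{0<\varphi<\gamma\}$.*

We need a variational principle. Its proof combines Lau's argument, in the form given in [2], with the Baire category argument of Deville, Godefroy & Zizler [7]. For perturbations of $y$ alone, see Cobzaş [5]. Let $\mathcal L$ be the Banach space of bounded Lipschitz functions on $X$, normed by $\sup|j|+\operatorname{Lip}j$.

**Lemma 3** *Let $X$ be complete, let $Y$ satisfy (i), and let $G\subseteq X\times Y$ be nonempty and closed. For a dense set of pairs $(y,j)\in Y\times\mathcal L$, the function $(u,w)\mapsto\|y-w\|+j(u)$ attains its minimum on $G$.*

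*Proof.* Let $v(y,j)$ be the infimum, and let $S(y,j,\delta)$ be the subset of $G$ where the function is less than $v(y,j)+\delta$. Let $O_n$ consist of the pairs for which the projection of some $S(y,j,\delta)$ to $X$ has diameter less than $1/n$. Let $O_n'$ consist of the pairs for which there are $\delta>0$ and $y^*\in B_{Y^*}$ with
$$\sup_{(u,w)\in S(y,j,\delta)}\big(\|y-w\|-\langle y^*,y-w\rangle\big)<1/n.$$
Both sets are open, because $S(y',j',\delta/2)\subseteq S(y,j,\delta)$ when $\|y-y'\|+\|j-j'\|<\delta/4$.

Given $(y,j)$ and $\eta>0$, put $\delta=\eta/(6n)$ and take $(u_0,w_0)\in S(y,j,\delta)$. For $j'=j+\eta\min\{d(\cdot,u_0),1\}$, every $(u,w)\in S(y,j',\delta)$ satisfies $d(u,u_0)<1/(3n)$. Thus $O_n$ is dense.

The function $v(\cdot,j)$ is 1-Lipschitz on a reflexive space, so it has a Fréchet subgradient $y^*\in B_{Y^*}$ at a dense set of points $y$ [4]. At such a point, for $t\in(0,1)$ and $(u,w)\in S(y,j,t^2)$,
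$$t\langle y^*,w-y\rangle-o(t)\le v(y+t(w-y),j)-v(y,j)\le t^2-t\|y-w\|.$$
The term $o(t)$ is uniform, since these $w$ are bounded. Dividing by $t$ gives $(y,j)\in O_n'$. Thus $O_n'$ is dense.

By Baire's theorem, $\bigcap_n(O_n\cap O_n')$ is dense. Take $(y,j)$ in this set and a minimizing sequence $(u_k,w_k)$. Then $(u_k)$ is Cauchy. Along a subsequence, $w_k\to w$ weakly and $\|y-w_k\|\to\ell$. Membership in $O_n'$ gives $\|y-w\|\ge\ell-1/n$ for every $n$, so $\|y-w\|=\ell$. Hence $w_k\to w$ in norm, and the limit of $(u_k,w_k)$ is a minimizer in $G$. □

*Proof of Theorem 2.* $(i)\Rightarrow(ii)$. Suppose that $(x_0,y_0)\in\Omega$, that $\varphi_0:=\varphi(x_0,y_0)\in(0,\gamma)$, and that
$$|\nabla\varphi(\cdot,y_0)|(x_0)<m_1<m_2<m.$$
On some closed ball $X_0$ around $x_0$ we have $\varphi(u,y_0)\ge\varphi_0-m_1d(u,x_0)$.

Let $\eta>0$. Lemma 3 provides $y$ and $j$, with $\|y-y_0\|<\eta$ and $\|j\|<\eta$, such that
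$$(u,w')\mapsto\|y-w'\|+m_2d(u,x_0)+j(u)$$
has a minimizer $(x,w)$ on $\operatorname{gph}F\cap(X_0\times Y)$. Comparison with graph points realizing $\varphi_0$ in the limit gives
$$\varphi_0-m_1d(x,x_0)\le\|y_0-w\|\le\varphi_0+4\eta-m_2d(x,x_0).$$
As $\eta\to0$, it follows that $x\to x_0$ and $\psi(x,y)=\|y-w\|\to\varphi_0$. For small $\eta$ we therefore have $(x,y)\in\Omega$ and $0<\psi(x,y)<\gamma$. Minimality gives $|\nabla\psi(\cdot,y)|(x)\le m_2+\eta<m$, a contradiction.

$(ii)\Rightarrow(i)$. Nonreflexive Banach spaces are excluded by Theorem 1 together with Theorem 8 below, whose proof does not use this section.

In the remaining cases we find a locally finite sequence of closed sets $C_n\subseteq Y$ and a nonempty open set $V$ such that
$$d(y,C_n)>\ell(y):=\lim_k d(y,C_k)>0\qquad(y\in V,\ n\ge1).$$
Given these, enumerate the rationals as $(q_n)$, put $F(q_n)=C_n$, and let $F$ be empty elsewhere on $\mathbb R$. Then $F$ is closed. For $y\in V$, the function $\varphi(\cdot,y)$ is the constant $\ell(y)$, while $\psi(\cdot,y)$ has infinite slope everywhere. So (ii) fails.

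If $Y$ is incomplete, take a unit vector $z\notin Y$ in its completion and $c_n\in Y$ with $\|c_n-(1+1/n)z\|<1/(2n)$. Put $C_n=\{c_n\}$ and $V=\{y:\|y\|<1/4\}$. For $y\in V$, the convex function $t\mapsto\|tz-y\|$ increases by more than $1/2$ between $0$ and $1$. Hence $\|c_n-y\|>\|z-y\|=\ell(y)$.

If $Y$ is reflexive but not Kadec–Klee, we follow Konyagin's idea. Take unit vectors $z_n$ converging weakly to a unit vector $z$, with $\inf_n\|z_n-z\|>0$, and take $f\in Y^*$ with $\|f\|=f(z)=1$. Choose norming functionals of $z_n-z$, pass to a weakly convergent subsequence, subtract the limit and rescale. After discarding finitely many terms, this gives a weakly null sequence $(g_n)$ with $g_n(z_n)\ge2$. The sets
$$C_n=\{w:\ f(w)\ge1+1/n,\ g_n(w)\ge1\}$$
form a locally finite family. Let $V=\{f<1/2\}$ and $y\in V$. Then $d(y,C_n)\ge1+1/n-f(y)$. If $s>1-f(y)$, then $y+sz_n\in C_n$ for large $n$. Thus $\ell(y)=1-f(y)$, as required. □

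Applying Theorem 2 to each $F_p$ and then using Theorem 1, we obtain the following.

**Corollary 4** *The envelope is removable for every reflexive Kadec–Klee space $Y$. In particular, if $X$ is complete, $F:X\rightrightarrows Y$ is closed and $\bar y\in F(\bar x)$, then*
$$1/\operatorname{reg}F(\bar x,\bar y)=\liminf_{(x,y)\to(\bar x,\bar y),\ 0<\psi(x,y)\to0}|\nabla\psi(\cdot,y)|(x).$$

## 3 Counterexamples on the real line

A Banach space is a *Grothendieck space* if every weak\* null sequence in its dual is weakly null. Separable Grothendieck spaces are reflexive, so case (b) below includes every separable nonreflexive Banach space.

**Theorem 5** *Let $Y$ be a Banach space in one of the following situations:*

*(a) $Y$ is infinite-dimensional and reflexive, $\varepsilon\in(0,1]$ is given, and the original norm $\|\cdot\|_0$ is replaced by a suitable norm with $\|\cdot\|\le\|\cdot\|_0\le(1+\varepsilon)\|\cdot\|$;*

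*(b) $Y$ is not a Grothendieck space, and carries its given norm.*

*Then there is a continuous function $A:\mathbb R\times Y\to\mathbb R$, convex and uniformly Lipschitz in its second variable, such that $F(x)=\{w\in Y:A(x,w)\le0\}$ has these properties:*

*(i) $F$ is closed and lower semicontinuous, and its values are convex with nonempty interior;*

*(ii) $|\nabla\psi(\cdot,y)|(x)=+\infty$ for all $x\in\mathbb R$ and all $y\notin F(x)$;*

*(iii) $F$ fails to be open, and hence to be metrically regular, at some point of its graph.*

Both cases rest on one geometric condition. Suppose we are given $f\in Y^*\setminus\{0\}$, numbers $\theta_n\in(0,1]$, and functionals $g_{n,k}\in B_{Y^*}$ $(n,k\ge1)$ such that $g_{n,k}\to0$ weak\* as $k\to\infty$, for each $n$. Put
$$M=\Big\{f+\sum_{n,k}s_{n,k}g_{n,k}:\ s_{n,k}\ge0,\ \sum_{n,k}s_{n,k}\le1\Big\}.$$
We let elements of $Y^*$ act on $Y^{**}$, and say that $\zeta\in B_{Y^{**}}$ *norms* $y^*$ if $y^*(\zeta)=\|y^*\|$.

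**(H)** Whenever $\zeta$ norms an element of $M$ and $n\ge1$, there is, for every sufficiently large $k$, a point $\zeta'\in B_{Y^{**}}$ such that
$$f(\zeta')=f(\zeta),\qquad g_{j,l}(\zeta')=g_{j,l}(\zeta)\quad(j<n,\ l\ge1),$$
$$g_{n,k}(\zeta')\ge\theta_n,\qquad g_{n,k+1}(\zeta')\ge\theta_n.$$

**Lemma 6** *If such data satisfy (H), the conclusion of Theorem 5 holds.*

The idea is to move a half-space by a Takagi-type function whose slope is infinite except at countably many cusps. Near each cusp we add a penalty. It is continuous in $x$ at every fixed $w\in Y$, but nearly optimal points can reduce it whenever $x$ is near the cusp and not at it. The distance function therefore jumps up at each cusp.

*Proof.* **Step 1: construction.** Let
$$\tau(x)=\sum_{i\ge0}3^i\,d(x,4^{-i}\mathbb Z).$$
This function is continuous, with $0\le\tau\le2$, $\tau(0)=0$ and $\tau(\pm1/2)=1/2$. Moreover,
$$\tau(x)-\tau(q)\ge\tfrac12\,3^i|x-q|\quad\text{if }q\in4^{-i}\mathbb Z\text{ and }|x-q|\le\tfrac12\,4^{-i}.\tag{3}$$
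Indeed, term $i$ contributes $3^i|x-q|$, the later terms vanish at $q$, and the earlier terms have total Lipschitz constant less than $3^i/2$.

Let $(q_n)$ now enumerate the dyadic rationals without repetition. Let $G_n:[1,\infty]\to B_{Y^*}$ be affine on each $[k,k+1]$, with $G_n(k)=g_{n,k}$ and $G_n(\infty)=0$. Put
$$\gamma_n(x)=G_n(1+1/|x-q_n|).$$
Then $\gamma_n$ is weak\* continuous, $\gamma_n(q_n)=0$, and $\gamma_n$ is locally Lipschitz in norm away from $q_n$.

Choose $e\in Y$ with $f(e)=1$ and $c>0$ with $c(1+\|e\|)\le1/4$. For $w\in Y^{**}$ define
$$b_n(x)=c\,2^{-n}\big[\delta_n-|x-q_n|\big]_+,$$
$$a_n(x,w)=b_n(x)\big[\theta_n/n-\langle\gamma_n(x),w\rangle\big]_+,\qquad R_n=\sum_{j<n}a_j.$$
The numbers $\delta_n\in(0,1/n]$ are chosen inductively. We require that $I_n=[q_n-\delta_n,q_n+\delta_n]$ contain none of $q_1,\dots,q_{n-1}$ and that, for some $L_n\ge0$,
$$|R_n(x,w)-R_n(u,w)|\le L_n(1+\|w\|)|x-u|\qquad(x,u\in I_n,\ w\in Y^{**}),\tag{4}$$
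$$\tau(x)-\tau(q_n)\ge n(L_n+1)|x-q_n|\qquad(x\in I_n).\tag{5}$$
To achieve this, first obtain (4) on a compact interval around $q_n$ that avoids the earlier $q_j$, and then shrink the interval using (3).

Each $b_n$ is $2^{-n}$-Lipschitz. Consequently,
$$\sum_{j\ge N}a_j(u,w)\le(1+\|w\|)|u-x|\quad\text{if }x\notin\bigcup_{j\ge N}I_j.\tag{6}$$
Finally, set
$$A(x,w)=\tau(x)-f(w)+\sum_{n\ge1}a_n(x,w).$$

**Step 2: properties (i) and (iii).** Since $0\le a_n(x,w)\le c2^{-n}(1+\|w\|)$, the function $A$ is continuous on $\mathbb R\times Y$. On $Y^{**}$, each $A(x,\cdot)$ is convex, weak\* continuous on bounded sets, and Lipschitz with constant $L=\|f\|+1$.

We have $A(x,3e)\le2-3+3/4<0$ for all $x$. If $w\in F(x)$ and $t\in(0,1]$, then $(1-t)w+3te$ satisfies the defining inequality strictly, so it belongs to $F(u)$ for $u$ near $x$. This proves (i).

If $se\in F(x)$, then $s\ge\tau(x)\ge0$. Also $e/4\in F(0)$. By compactness there is a least $\bar s\in[0,1/4]$ such that $\bar se\in F(\bar x)$ for some $|\bar x|\le1/2$. As $\tau(\bar x)\le1/4$, we have $|\bar x|<1/2$. No point $se$ with $s<\bar s$ belongs to $F((-1/2,1/2))$. This proves (iii).

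**Step 3: an optimal point in the bidual.** Fix $x$ and $y\notin F(x)$. Put $r=\psi(x,y)>0$, $C=1+\|y\|+r$, and
$$\mu(u)=\min_{\zeta\in B_{Y^{**}}}A(u,y+r\zeta).$$
Then $\mu(x)\le0$.

Suppose that $\mu(u)<0$, and let $r'\in[0,r]$ satisfy $r'>r+\mu(u)/L$. Then $A(u,\cdot)$ is negative somewhere on $y+r'B_{Y^{**}}$. By Goldstine's theorem it is negative somewhere on $y+r'B_Y$. Hence
$$r-\psi(u,y)\ge\min\{r,-\mu(u)/L\}.$$
To prove (ii), it therefore suffices to find
$$u_i\to x,\quad u_i\ne x,\quad\text{with}\quad\mu(u_i)/|u_i-x|\to-\infty.\tag{7}$$

The number $A(x,y+r\zeta)$ is the maximum over $s\in[0,1]^{\mathbb N}$ of
$$\tau(x)-f(y+r\zeta)+\sum_ns_nb_n(x)\big(\theta_n/n-\langle\gamma_n(x),y+r\zeta\rangle\big).$$
This expression is affine and continuous in each variable on the compact convex sets $(B_{Y^{**}},w^*)$ and $[0,1]^{\mathbb N}$. By the minimax theorem [18] it has a saddle point $(\zeta,s)$. Then $w=y+r\zeta$ satisfies $A(x,w)=\mu(x)\le0$, and $\zeta$ norms $f+\sum_ns_nb_n(x)\gamma_n(x)\in M$.

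Fix $n$. For $u\ne q_n$ close to $q_n$, apply (H) with $k=\lfloor1+1/|u-q_n|\rfloor$ and put $w_u=y+r\zeta'$. Then $f(w_u)=f(w)$ and $R_n(\cdot,w_u)=R_n(\cdot,w)$. Since $\langle\gamma_n(u),y\rangle\to0$, we also have $\langle\gamma_n(u),w_u\rangle\ge r\theta_n/2$ for $u$ close enough to $q_n$. By (6), the terms $a_j(u,w_u)$ with $j>n$ sum to at most $C|u-q_n|$. Thus
$$\limsup_{u\to q_n,\ u\ne q_n}\mu(u)\le\tau(q_n)-f(w)+R_n(q_n,w)+b_n(q_n)\,\theta_n\Big[\frac1n-\frac r2\Big]_+.\tag{8}$$

**Step 4: proof of (7).** There are three cases.

*Case 1: $x=q_n$ for some $n$.* Here
$$A(x,w)=\tau(q_n)-f(w)+R_n(q_n,w)+b_n(q_n)\theta_n/n\le0.$$
The right side of (8) is strictly smaller, hence negative. This gives (7).

*Case 2: $x$ is not dyadic and belongs to infinitely many $I_n$.* Take such an $n\ge\max\{2/r,C\}$. The last term of (8) vanishes, and
$$\tau(x)-f(w)+R_n(x,w)\le A(x,w)\le0.$$
By (4) and (5), the right side of (8) is at most
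$$\big(CL_n-n(L_n+1)\big)|x-q_n|\le-n|x-q_n|.$$
We can therefore choose $u_n$ near $q_n$ with $0<|u_n-x|\le2/n$ and $\mu(u_n)\le-\frac n2|u_n-x|$. This gives (7).

*Case 3: $x$ is not dyadic and $x\notin I_n$ for all $n\ge N$.* The function $R_N(\cdot,w)$ is Lipschitz near $x$. Together with (6), this gives a constant $C'$ such that, for $u$ near $x$,
$$\mu(u)\le A(u,w)-A(x,w)\le\tau(u)-\tau(x)+C'|u-x|.$$
Let $u_i$ be a point of $4^{-i}\mathbb Z$ nearest to $x$. Then (3) gives (7). □

### 3.1 Reflexive image spaces

*Proof of Theorem 5(a).* Choose a basic sequence in $Y^*$ whose terms have original norm $1/2$. By reflexivity it is weakly null. Relabel its terms as $f$ and $g_{n,k}$ $(n,k\ge1)$. The coefficient functionals of the $g_{n,k}$ extend, by the Hahn–Banach theorem, to vectors $e_{n,k}\in Y^{**}=Y$ with $\|e_{n,k}\|_0\le D$ for some $D\ge1$. Thus $g_{n,k}(e_{n,k})=1$, and all other terms of the basic sequence vanish at $e_{n,k}$.

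Let $Q_n$ be the closed absolutely convex hull of $\{e_{n,k}:k\ge1\}$, let $\varepsilon_n=\varepsilon2^{-n}/D$, and let $B_0$ be the original unit ball. Define
$$B=\Big\{b+\sum_n\varepsilon_n\kappa_n:\ b\in B_0,\ \kappa_n\in Q_n\Big\}.$$
This set is absolutely convex. It is weakly compact, being a weakly continuous image of $B_0\times\prod_nQ_n$. Since $B_0\subseteq B\subseteq(1+\varepsilon)B_0$, it is the unit ball of a norm as in (a), and $\|g_{n,k}\|\le1$ in the new dual norm.

Given $\zeta=b+\sum_j\varepsilon_j\kappa_j\in B$, obtain $\zeta'\in B$ by replacing $\kappa_n$ with $(e_{n,k}+e_{n,k+1})/2$. This changes neither the value of $f$ nor that of any $g_{j,l}$ with $j\ne n$. For $l\in\{k,k+1\}$ and large $k$,
$$g_{n,l}(\zeta')=g_{n,l}(b)+\varepsilon_n/2\ge\varepsilon_n/4.$$
So (H) holds with $\theta_n=\varepsilon_n/4$, and Lemma 6 applies. □

### 3.2 Nonreflexive image spaces

In case (b) the norm is prescribed. The next lemma adapts James's construction of a functional that does not attain its norm [11], using the separation argument familiar from local reflexivity. The set $K$ is needed only in Section 4.

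**Lemma 7** *Let $(v_k)$ be bounded in $Y^*$, and suppose that $v_k(z)\ge\theta>0$ for all $k$, for some $z\in B_{Y^{**}}$. Let $K\subseteq(\theta/8)B_{Y^*}$ be nonempty and norm compact. There are $g_k\in\operatorname{conv}\{v_j:j\ge k\}$ such that every functional*
$$y^*=h+\sum_{k\ge1}s_kg_k,\qquad h\in K,\quad s_k\ge2^{-k},\quad\sum_ks_k\le2,$$
*satisfies*
$$\|y^*\|-\|y^*-s_kg_k\|\ge\theta s_k/4\quad\text{for all }k.\tag{9}$$

*Proof.* Let $\Lambda\in Y^{***}$ be a weak\* cluster point of $(v_k)$. Then $\|\Lambda\|\ge\theta$. Put $\eta_k=4^{-k}\theta/32$. We choose $g_k\in C_k:=\operatorname{conv}\{v_j:j\ge k\}$ inductively so that
$$\big|\,\|p+sg_k+t\Lambda\|-\|p+(s+t)\Lambda\|\,\big|\le\eta_k\tag{10}$$
for all $s,t\in[0,2]$ and all $p\in K+\sum_{j<k}[0,2]g_j$.

By compactness, it suffices to achieve accuracy $\eta_k/2$ for finitely many triples $(p_i,s_i,t_i)$. The required lower bounds hold for all $g_k$ in a convex weak\* neighborhood $W$ of $\Lambda$, because the norm is weak\* lower semicontinuous.

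For the upper bounds, put $r_i=s_i+t_i$ and $\alpha_i=\|p_i+r_i\Lambda\|+\eta_k/2$. By convexity of the norm, it is enough to find $g\in C_k\cap W$ with $\|p_i+r_ig\|<\alpha_i$ for all $i$. If none existed, separation in a finite power of $Y^*$ would give $\zeta_i\in Y^{**}$, not all zero, with
$$\sum_i\langle p_i+r_ig,\zeta_i\rangle\ge\sum_i\alpha_i\|\zeta_i\|\qquad(g\in C_k\cap W).$$
This inequality passes to $\Lambda$, which lies in the weak\* closure of $C_k\cap W$, and contradicts the definition of $\alpha_i$. Thus (10) can be arranged.

Now fix $y^*$ as in the statement. For $k\ge0$, consider the convex function
$$N_k(t)=\Big\|h+\sum_{j\le k}s_jg_j+t\Lambda\Big\|,$$
and let $D_k$ be its difference quotient over $[0,2^{-k-1}]$. We have $D_0\ge\|\Lambda\|-4\|h\|\ge\theta/2$. By (10), $|N_k(t)-N_{k-1}(t+s_k)|\le\eta_k$ for $t\in[0,2]$. Since $s_k\ge2^{-k}$, convexity gives $D_k\ge D_{k-1}-2^{k+2}\eta_k$. Hence $D_k\ge3\theta/8$ for all $k$.

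Fix $k$, and put $t=\sum_{j>k}s_j$ and $\eta=\sum_{j\ge k}\eta_j=4^{-k}\theta/24$. Apply (10) successively at the indices $k,k+1,\dots$, first with the given weights and then with $s_k$ replaced by $0$. This yields
$$\|y^*\|\ge N_{k-1}(t+s_k)-\eta,\qquad\|y^*-s_kg_k\|\le N_{k-1}(t)+\eta.$$
By convexity, the left side of (9) is at least $s_kD_{k-1}-2\eta\ge\theta s_k/4$. □

*Proof of Theorem 5(b).* There is a weak\* null sequence $(v_k)$ in $B_{Y^*}$ that is not weakly null. After passing to a subsequence, $v_k(z)\ge\theta>0$ for some $z\in B_{Y^{**}}$ and all $k$. Apply Lemma 7 with $K=\{0\}$. The resulting sequence $(g_k)$ is weak\* null.

Put $f=\sum_k2^{-k}g_k$ and $g_{n,k}=g_k$. Then $f(z)\ge\theta$, so $f\ne0$. Every $y^*\in M$ has the form considered in Lemma 7. If $\zeta$ norms $y^*$, then
$$s_kg_k(\zeta)\ge\|y^*\|-\|y^*-s_kg_k\|\ge\theta s_k/4\quad\text{for all }k.$$
So (H) holds with $\zeta'=\zeta$ and $\theta_n=\theta/4$, and Lemma 6 applies. □

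## 4 Linear counterexamples

With an infinite-dimensional domain we can reach every nonreflexive Banach space, including Grothendieck spaces such as $\ell_\infty$. The graph can even be a linear subspace.

**Theorem 8** *A Banach space $Y$ is nonreflexive if and only if there is $F:\ell_2\rightrightarrows Y$ such that $\operatorname{gph}F$ is a closed linear subspace, the range of $F$ lies in a closed hyperplane, and*
$$|\nabla\psi(\cdot,y)|(x)\ge1\quad\text{for all }x\in\ell_2,\ y\notin F(x).$$
*If $Y$ is separable and nonreflexive, $F$ can be taken single-valued on its domain.*

*Proof.* Let $Y$ be reflexive. A closed convex graph is weakly closed, so weak compactness of balls gives $\psi=\varphi$. By Theorem 1, the slope condition makes $F$ open at $(0,0)$. Its range therefore cannot lie in a hyperplane.

Let $Y$ be nonreflexive. By James's criterion [10], there are $\theta>0$, $f_n\in B_{Y^*}$ and $z_j\in B_Y$ such that $f_n(z_j)=\theta$ for $n\le j$ and $f_n(z_j)=0$ for $n>j$.

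We may assume that there is an injective compact operator $T:Y\to\ell_2$. This is automatic if $Y$ is separable. Otherwise, pass to $Y/\bigcap_n\ker f_n$, which inherits the two sequences and admits the operator $w\mapsto(2^{-n}f_n(w))_n$. An example $F_1$ in the quotient lifts to $F=\pi^{-1}\circ F_1$, where $\pi$ is the quotient map, because $d(y,F(x))=d(\pi y,F_1(x))$.

Scale $T$ so that $\|T\|\le\theta/8$, and let $K=T^*(B_{\ell_2})$. This set is compact and absolutely convex. We claim that there is $f\in Y^*$ such that
$$\text{no element of }f+K\text{ attains its norm on }B_Y.\tag{11}$$

We use Pryce's subsequence argument [17]. Let $E$ be the closed linear span of $K$ and the $f_n$. Let $(h_i)$ be dense in $E$, with each term repeated infinitely often. At stage $i$, using the current subsequence of $(f_n)$, put
$$\beta_i=\sup_{y\in B_Y}\big(h_i(y)-\liminf_nf_n(y)\big).$$
Choose $y_i\in B_Y$ realizing this supremum within $1/i$. Then pass to a subsequence along which $f_n(y_i)$ converges to that lower limit.

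Denote the diagonal subsequence again by $(f_n)$, and let
$$\mathcal V=\{v\in Y^*:\ \liminf_nf_n\le v\le\limsup_nf_n\text{ pointwise on }Y\}.$$
This set contains the weak\* cluster points of $(f_n)$. Every $v\in\mathcal V$ satisfies $\beta_i-1/i\le\|h_i-v\|\le\beta_i$. By density and homogeneity, for $h\in E$ and $t>0$,
$$\|h-tv\|\ \text{ does not depend on }v\in\mathcal V.\tag{12}$$

Fix $v_0\in\mathcal V$. It vanishes at every $z_j$. Hence a weak\* cluster point $z\in B_{Y^{**}}$ of $(z_j)$ satisfies $(f_n-v_0)(z)=\theta$ for all $n$. Lemma 7 gives $g_k=f_k'-v_0$ with $f_k'\in\operatorname{conv}\{f_j:j\ge k\}$.

Let $v$ be a weak\* cluster point of $(f_k')$. Then $v\in\mathcal V$. Put $f=\sum_k2^{-k}(f_k'-v)$. By (9) and (12), for all $h\in K$ and all $k$,
$$\|h+f\|-\|h+f-2^{-k}(f_k'-v)\|\ge2^{-k}\theta/4.$$
If $h+f$ attained its norm at $y\in B_Y$, we would have $(f_k'-v)(y)\ge\theta/4$ for all $k$. This contradicts the choice of $v$ and proves (11). In particular, $f\ne0$.

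Multiply $f$ and $T$ by the same positive constant so that $\|f\|+\|T\|\le1$. Property (11) is preserved. Define
$$F(x)=\{w\in\ker f:\ Tw=x\}.$$
The graph is a closed subspace, the range is $\ker f$, and each value has at most one point. Outside the domain of $F$ the slope is $+\infty$ by definition.

Let $x=Tw$ with $w\in\ker f$, let $y\ne w$, and suppose that $|\nabla\psi(\cdot,y)|(x)<1$. For $u\in\ker f$ we have $\psi(x+Tu,y)=\|y-w-u\|$. Thus $0$ is a local, hence global, minimizer on $\ker f$ of the continuous convex function
$$u\mapsto\|y-w-u\|+\|Tu\|.$$
By the convex sum rule, some unit functional $y^*$ with $y^*(y-w)=\|y-w\|$ can be written as $y^*=h+af$, where $h\in K$ and $a\in\mathbb R$. From $1\le\|T\|+|a|\,\|f\|$ we obtain $|a|\ge1$. Then $y^*/a$ belongs to $f+K$ and attains its norm, contrary to (11). □

**Corollary 9** *Let $Y$ be a Banach space.*

*(i) If $\dim Y<\infty$, the envelope is removable for every norm.*

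*(ii) If $Y$ is infinite-dimensional and reflexive, both the norms for which it is removable and those for which it is not are dense among the equivalent norms.*

*(iii) If $Y$ is nonreflexive, it is removable for no equivalent norm.*

*In the counterexamples for (ii) and (iii), estimate (1) fails for every $m>0$.*

*Proof.* Statement (i) follows from Corollary 4, and (iii) from Theorem 8. For (ii), Troyanski's theorem (see [7]) gives an equivalent locally uniformly rotund norm $|\cdot|$ on $Y$. The norms $(\|\cdot\|^2+\varepsilon|\cdot|^2)^{1/2}$ are again locally uniformly rotund, hence Kadec–Klee, so Corollary 4 applies to them. The other density assertion is Theorem 5(a). □

**Remark 10** Two questions remain open here. Theorem 2 characterizes the equivalence of the two slope conditions on all open sets, but we do not determine which reflexive norms without the Kadec–Klee property allow the envelope to be removed near points of the graph. We also do not know whether the domain $\mathbb R$ suffices for a counterexample in every nonreflexive Grothendieck space.
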